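# Joint Model Placement and Routing in Multi-Layer Hierarchical Inference: Tight Approximability under Bounded Backlog

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-layer hierarchical inference system must decide which models each node loads and where each job is sent. Zhang et al. (2026) enforce node budgets with virtual queues and reload models periodically by a greedy rule, but their guarantee takes the placements as given. We determine what can be guaranteed efficiently when placement is optimized too. We assume known arrival rates and model accuracies, routing by task type, and queues driven by expected loads.

Suppose there are $K$ layers and no queue may exceed $b$ reloading periods' worth of budget. Let $\beta=\ln K/(1+b)$ and $\rho=\beta/\ln(1+\beta)$. For every $\varepsilon>0$ and every large fixed $K$ with $\rho>1+\varepsilon$, it is NP-hard to distinguish networks where one fixed placement gives zero error from networks where no schedule has long-run accuracy above $(1+\varepsilon)/\rho$. Conversely, a randomized polynomial-time controller comes within a factor $O(\rho)$ of the accuracy of the best fixed placement and routing. The factor improves to $(1+\varepsilon)\rho$ for large $\beta$, and to $(1+\varepsilon)(\rho+1)$ for equal-size models and large $K$. Thus, unless NP = RP, the approximation threshold for a fixed placement is $(1+o(1))\ln K/\ln\ln K$, and backlog of order $\log K$ is necessary and sufficient for a constant factor.

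## 1 Introduction

In hierarchical inference (HI), a job moves from an edge device toward the cloud until some node answers it. Each node has memory for only a few models and a budget on the traffic it receives. The two limits interact, because a model is useful only if the jobs it can answer are able to reach it.

Zhang et al. (2026) pose the joint optimization of placement and routing in a $K$-layer network. They learn the routing online, track budget overruns with virtual queues, and let each node reload its models every $D$ slots. Their near-optimality statement (Corollary 4.4) is for a given sequence of placements. For the placements themselves, they show that a node's local utility is submodular and maximize it greedily. This suggests that a better placement rule might give a constant-factor guarantee for the whole system.

We show that such a guarantee requires queues that grow with depth. A job needs spare budget at every node on its path. Placements that have not been coordinated occasionally send several bursts of traffic through one node, and a long path is likely to meet such a node. Coordinating the placements is computationally hard, so an efficient controller must either send less traffic or absorb the bursts in its queues. If queues are capped at $b$ reloading periods' worth of budget, the resulting loss in accuracy is governed by

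$$
\rho=\rho(K,b)=\frac{\beta}{\ln(1+\beta)},\qquad \beta=\frac{\ln K}{1+b}. \tag{1}
$$

We work with known statistics and routing by task type (Section 3), and obtain the following results.

- *Hardness at every backlog.* For large fixed $K$, beating the factor $\rho$ by a constant proportion is NP-hard. This holds even if zero error is attainable, all models have equal size, and link costs do not depend on the job. The controller is given full information, so better feedback or loss estimation cannot remove the obstacle.

- *A matching controller.* Randomized onloading with queue-based admission loses a factor $O(\rho)$ against the best fixed placement and routing. It matches the leading constant as $\beta\to\infty$. For equal-size models and large $K$, it matches the whole curve (1) up to an additive one and a factor $1+\varepsilon$.

- *The value of dynamic onloading.* Unless NP = RP, the best efficient factor without reloading is $(1+o(1))\ln K/\ln\ln K$. Reloading reduces it to a constant exactly when $1+b=\Omega(\log K)$. The greedy rule, in contrast, can lose an unbounded factor with three layers.

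## 2 Related Work

**Hierarchical Inference and Service Placement.** Beytur et al. (2024) combine Lyapunov control with online offloading, and Cha et al. (2025) optimize onloading and offloading together. In edge computing, Poularakis et al. (2019) round a linear program while allowing capacity violations, and Farhadi et al. (2019) obtain constant factors under conditions that make the objective submodular. Si Salem et al. (2024) obtain a $1-1/e$ guarantee for placing models along fixed request paths. Recent work on language-model serving proves NP-hardness of other placement problems (Wang and Buyya, 2026; arXiv:2612.19725). Our dependence on depth comes from charging every node that relays a job.

**Routing with Congestion.** The order $\log n/\log\log n$ is familiar from congestion minimization in $n$-node networks. Raghavan and Thompson (1987) give the upper bound, Leighton et al. (2001) give bounds in terms of path length, and Chuzhoy et al. (2007) prove matching hardness in directed graphs under a stronger complexity assumption. In those problems, demands are indivisible. Here traffic can be split and partly admitted, and only the placement is discrete. Our controller follows the rounding-with-alterations approach of Bansal et al. (2012).

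**Poisson Thresholds.** Our reduction uses the multi-prover and random-partition ideas of Feige (1998). Barman et al. (2021) use that framework to obtain Poisson-type thresholds for coverage problems. Our queue estimate is the martingale bound of Kingman (1964), and the function in (1) comes from the effective bandwidth of Poisson traffic (Kelly, 1991).

To our knowledge, the sharp constant in the depth and the identification of this queueing formula as an approximation threshold are new.

## 3 System Model

**Network Model.** The nodes form layers $\mathcal N_1,\dots,\mathcal N_K$, with $K\ge2$. A node either answers a job or offloads it to the next layer. Layer $K$ is an oracle that is always correct. Jobs of type $y$ arrive at entry node $n\in\mathcal N_1$ at mean rate $a(n,y)$ per slot. Let $A$ be the total arrival rate.

**Dynamic Model Onloading.** An *epoch* consists of $D$ slots. At its start, each non-oracle node $n$ loads models from a pool $\mathcal M$. Model $m$ has size $s_m>0$, and the loaded sizes must sum to at most $\mu_n$. As in the global objective of Zhang et al., reloading is not charged.

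**Error and Cost Model.** Model $m$ answers type $y$ correctly with probability $r(m,y)$. A node uses its best loaded model, and a node with no model is always wrong. Offloading a type-$y$ job from $n'$ to $n$ consumes $c^y(n',n)\in[0,\infty]$ units at $n$, whose budget per slot is $\gamma_n>0$. Infinite cost denotes an absent link.

**Assumption 3.1.** The quantities $a,r,c$ are known, and routing depends on a job only through its type.

The second condition fits the simulations of Zhang et al., where the law of a confidence score is determined by the type and the loaded models.

**Flows.** A *route* $(y,P)$ consists of a type and a path of finite-cost links. The path runs from an entry node $n$ with $a(n,y)>0$ to the answering node, and may consist of a single node. A *flow* $f$ assigns nonnegative rates to routes. Its normalized loads are

$$
L_n(f)=\frac1{\gamma_n}\sum_{(y,P)}\ \sum_{n':(n',n)\in P}c^y(n',n)f(y,P),
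\qquad
L_{(n,y)}(f)=\frac1{a(n,y)}\sum_{P\text{ starts at }n}f(y,P).
$$

The first is defined for non-entry nodes and the second for pairs with $a(n,y)>0$. We call these nodes and pairs *resources*.

A *configuration* is a placement together with a flow satisfying $L_{(n,y)}(f)\le1$ for all pairs. Its *accuracy* is the rate of correct answers on its routes, divided by $A$. Unassigned jobs stop at their entry nodes and count as errors. Any configuration can be implemented locally: each node splits its type-$y$ arrivals in the proportions given by $f$.

**Virtual Queues.** A *schedule* chooses a configuration, with flow $f^t$, for each epoch $t$. At each non-entry node, set

$$
Q_n(1)=0,\qquad Q_n(t+1)=\max\{Q_n(t)+L_n(f^t)-1,\,0\}. \tag{2}
$$

This is the virtual queue of Zhang et al., updated once per epoch with expected loads and measured in units of $D\gamma_n$. The schedule has *backlog at most $b$* if $Q_n(t)\le b$ for all $n$ and $t$. Every such schedule satisfies their long-term resource constraints.

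**Problem Formulation.** Let $\mathrm{OPT}$ be the largest accuracy of a configuration with $L_n(f)\le1$ at every non-entry node. A randomized controller has *ratio* $\alpha$ if its backlog is always at most $b$ and its expected accuracy in every epoch is at least $\mathrm{OPT}/\alpha$. When $b=0$, each epoch is feasible on its own, and we recover the problem of choosing one fixed placement.

**Remark 3.2 (The benchmark).** No ratio depending only on $K$ and $b$ is possible against schedules with unlimited backlog, already for $K=4$. Give each of $M$ types unit rate and a private relay with unit cost and budget $1/M$. Let all relays feed one unconstrained server, which holds one of $M$ single-type models, and omit the oracle links. Cycling through the models gives correct answers at rate $1$ within the long-term budgets. With backlog $b$, the rate is at most $(1+b)/M$.

## 4 Methodology

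Section 4.1 builds the networks used in the lower bound. Sections 4.2 and 4.3 build the controller, and Section 4.4 states the main theorems.

### 4.1 Networks of Colored Lanes

Fix $K\ge4$ and integers $d\ge h\ge1$. Let $q=2d^2$, and let $g$ be a multiple of $q$. A *block* has $g$ nodes in each of layers $1,\dots,K-1$. We call the nodes of its first layer *entries*, those of its last layer *ports*, and the rest *relays*.

For each $k\le K-2$ and each color $\kappa\in[q]$, choose a permutation $\tau_{k,\kappa}$ of $[g]$. Link node $\tau_{k,\kappa}(j)$ of layer $k$ to node $j$ of layer $k+1$. The *lane* $(i,\kappa)$ is the path of color $\kappa$ from an entry to port $i$.

The $g$ lanes of one color are disjoint, so they can all run at full rate. Traffic divided among many colors behaves differently. Call a weighting $w$ of the lanes *spread* if its values lie in $[0,h]$ and each color has at most $gh/q$ lanes of nonzero weight. Define

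$$
I(h,d)=d\ln(d/h)-d+h.
$$

**Lemma 4.1 (Spread Traffic Congests).** Let $b\ge0$ and $\varepsilon\in(0,1)$, and suppose that

$$
K-3\ge12\,d^5\varepsilon^{-2}e^{I(h,d)}. \tag{3}
$$

Choose the permutations independently and uniformly. With probability at least $1-e^{-g}$, every spread weighting that puts weight at most $h+b$ through each relay satisfies

$$
\frac1{gh}\sum_{i,\kappa}w(i,\kappa)\le(1+2\varepsilon)\frac{h+b}{d}.
$$

Appendix B.1 gives the proof. In the reduction, the model loaded at a port determines which lane is useful. Making the ports agree on a color then amounts to solving an NP-hard labeling problem.

### 4.2 Randomized Model Onloading

An *item* is a set of models assigned to a particular node. Its accuracy $r(i,y)$ is that of its best model, or zero if it is empty. Each item has a variable $x_i\in[0,1]$. The oracle has one item, with accuracy one and $x_i=1$. At other nodes with positive memory, we use one of two relaxations.

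- *Equal sizes $s$.* The items are single models, and their variables at node $n$ sum to at most $\lfloor\mu_n/s\rfloor$.
- *General sizes.* Fix $\varepsilon=1/J$ for an integer $J\ge20$. A model is *small* at $n$ if $s_m\le\varepsilon^4\mu_n$. A *bundle* is a possibly empty set of non-small models that fits in memory. The items are the small models and the bundles. The bundle variables sum to one, and the sum over the node's items of size times $x_i$ is at most $\mu_n$.

Give each item $i$ a flow $f_i$ on the routes ending at its node. Subject to the memory constraints above, solve

$$
\max\ \frac1A\sum_i\sum_{(y,P)}r(i,y)f_i(y,P)
\quad\text{s.t.}\quad
\sum_iL_e(f_i)\le1,\quad L_e(f_i)\le x_i\quad\text{for all resources }e\text{ and items }i. \tag{4}
$$

A configuration within the budgets gives a solution with $x_i\in\{0,1\}$, so the value is at least $\mathrm{OPT}$. Written with link variables for each item and type, the program has polynomial size for fixed $\varepsilon$. Path decomposition recovers polynomially many routes.

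A *sampler* first draws a *mode* at each node. Given the modes, it runs independent trials, each of which returns one item or nothing. An item may be returned several times. The sampler then loads some of the returned items within the memory limits. It is a *$(\xi,\Lambda)$-sampler* if the following hold for every item $i$:

- (S1) The expected number of trials returning $i$ is at least $(1-\xi)x_i$.
- (S2) Given the modes, that expected number is at most $\Lambda x_i$.
- (S3) Given the modes and that a specified trial returns $i$, item $i$ is loaded with probability at least $1-\xi$.

**Lemma 4.2 (Sampling).** Every solution of (4) has a polynomial-time $(0,1)$-sampler in the equal-size case, and a polynomial-time $(4\varepsilon,\varepsilon^{-2})$-sampler in the general case.

Appendix B.2 gives the proof. The large factor $\varepsilon^{-2}$ will enter only inside a logarithm, which is why unequal sizes do not change the leading constant.

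### 4.3 Queue-Based Admission

Fix $\theta\in(0,1]$, and run the sampler independently in each epoch. Each trial that returns $i$ *offers* the flow $\theta f_i/x_i$. Let $X_e(t)$ be the total offered load on resource $e$.

Maintain a shadow queue $\widetilde Q_n$ by recursion (2), with $X_n(t)$ in place of $L_n(f^t)$. Node $n$ is *open* in epoch $t$ if $\widetilde Q_n(t)+X_n(t)\le1+b$. Admit an offered route if its item is loaded and all its non-entry nodes are open. If the route has type $y$ and starts at $n$, divide its rate by $\max\{1,X_{(n,y)}(t)\}$. Appendix A summarizes the controller.

**Lemma 4.3 (Admission).** With a $(\xi,\Lambda)$-sampler, this controller has backlog at most $b$. If $\lambda>0$ satisfies $\psi:=\Lambda(e^{\lambda\theta}-1)\le\lambda$, then its expected accuracy in every epoch is at least

$$
(1-\xi)\,\theta\left[\frac1{1+\Lambda\theta}-\xi-Ke^{\psi-\lambda(1+b-\theta)}\right]\mathrm{OPT}. \tag{5}
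$$

Appendix B.3 gives the proof.

### 4.4 Theoretical Guarantees

**Theorem 4.4 (Hardness).** For every $\varepsilon\in(0,1)$ there is $K_0$ with the following property. Fix $K\ge K_0$ and $b\ge0$ with $\rho(K,b)>1+\varepsilon$. Then there is an integer $h$ for which it is NP-hard to distinguish two kinds of $K$-layer instances:

- **Yes:** $\mathrm{OPT}=1$.
- **No:** In every schedule with backlog at most $b$, any $h$ consecutive epochs have average accuracy at most $(1+\varepsilon)/\rho$.

This holds even if all models have equal size, each node holds at most one model, accuracies lie in $\{0,1\}$, and costs lie in $\{1,\infty\}$ and do not depend on the type.

**Theorem 4.5 (Achievability).** Under Assumption 3.1, randomized polynomial-time controllers attain the following ratios. Here $\varepsilon>0$ is fixed, and $\beta_0$ and $K_0$ depend only on $\varepsilon$.

1. $C\rho$ for all $K\ge2$ and $b\ge0$, where $C$ is an absolute constant.
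2. $(1+\varepsilon)\rho$ whenever $\beta\ge\beta_0$.
3. $(1+\varepsilon)(\rho+1)$ for all $b\ge0$, if the models have equal size and $K\ge K_0$.

The proofs are in Appendices B.4 and B.5. Hardness also applies to controllers that take polynomially many epochs to converge.

**Corollary 4.6 (Limit on Efficient Controllers).** Take $\varepsilon,K,b,h$ as in Theorem 4.4. Let $T$ be a multiple of $h$ that is polynomial in the instance size. Unless NP = RP, no randomized polynomial-time controller with backlog at most $b$ has expected average accuracy at least $(1+2\varepsilon)\mathrm{OPT}/\rho$ over $T$ epochs on all instances.

*Proof.* Simulate the controller, and accept if its average accuracy exceeds $(1+\varepsilon)/\rho$. This never happens on a No instance. On a Yes instance it happens with probability at least $\varepsilon/\rho$, because accuracy is at most one. ∎

**Remark 4.7 (The original system).** The hardness result applies to the slot-level model of Zhang et al., including confidence-based routing. In the hard instances, one job arrives at each entry in each slot, and correctness is determined by the type and the model. Consider any sample path whose virtual queues stay at most $bD\gamma_n$. Its route counts per epoch, divided by $D$, form a schedule with backlog at most $b$. The No bound therefore holds on that path.

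Infinite costs are also unnecessary. If they are replaced by a finite value $H$, the rate of traffic using those links is at most $(1+b)\sum_n\gamma_n/H$ in each epoch. This is negligible for large $H$, and deleting that traffic leaves a schedule for the original instance.

### 4.5 Comparison with Greedy Onloading

The rule of Zhang et al. scores a model by its accuracy on the node's current arrivals, less a loading penalty $\nu s_m$. It does not account for the budget those arrivals consume.

Take an entry node without memory, one middle node with unit memory and unit budget, and no oracle link. Types $y_1,y_2$ have rates $2/3,1/3$ and costs $H\ge3$ and $1$. Model $m_i$ has unit size and answers only $y_i$. Start from any routing that offloads both types with the same positive probability, and let $\nu<2/3$.

The rule loads $m_1$. Optimal routing for this placement sends only $y_1$, so the rule keeps $m_1$ forever. The accuracy is $1/H$, whereas loading $m_2$ gives $1/3$. Alternating the greedy rule with optimal routing thus has no bounded ratio even for $K=3$.

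## 5 Conclusion

With known statistics and routing by type, the efficient approximation ratio for joint placement and routing is of order $\rho(K,b)$, unless NP = RP. The leading constant is one when $b=o(\log K)$. When $b=\Omega(\log K)$, our bounds differ asymptotically by at most an additive one for equal-size models, and by a constant factor in general.

The lower bound concerns wide networks of large fixed depth and the largest queue in the network. It gives no numerical limit for the three- to five-layer experiments of Zhang et al. The controller solves a centralized program, whose size is a high-degree polynomial for general model sizes. Whether the same trade-off can be reached by a distributed learner with terminal-only feedback remains open.

## Appendix A: Algorithm Pseudo Code

Solve (4) once, and set all shadow queues to zero. In each epoch:

1. Run the sampler and load the models it selects.
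2. For each trial returning an item $i$, offer $\theta f_i/x_i$. Compute the offered loads $X_e$.
3. Discard routes whose item is not loaded, or which visit a node with $\widetilde Q_n+X_n>1+b$.
4. Divide each remaining type-$y$ route from entry $n$ by $\max\{1,X_{(n,y)}\}$, and route jobs accordingly.
5. Set $\widetilde Q_n\leftarrow\max\{\widetilde Q_n+X_n-1,0\}$.

## Appendix B: Theoretical Analysis

### B.1 Proof of Lemma 4.1

We use four facts from Joag-Dev and Proschan (1983):

- A uniformly permuted fixed vector is negatively associated.
- A union of independent negatively associated families is negatively associated.
- Increasing functions of disjoint subfamilies are negatively associated.
- Negatively associated variables satisfy $\Pr(Z_j\le z_j\ \forall j)\le\prod_j\Pr(Z_j\le z_j)$.

**Step 1: Discretization.** Put $\zeta=\varepsilon(h+b)/d$. Take a spread weighting that violates the claimed bound, and round its values down to multiples of $\zeta$. It has at most $gh$ nonzero values. The rounded weighting $w$ is therefore spread and satisfies

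$$
\frac1{gh}\sum_{i,\kappa} w(i,\kappa)\ge(1+\varepsilon)\frac{h+b}{d}. \tag{6}
$$

Each lane has at most $1+h/\zeta\le e^{d/\varepsilon}$ possible rounded values, so there are at most $\exp(2gd^3/\varepsilon)$ rounded weightings. It suffices to show that, with probability at least $1-e^{-g}$, each spread one satisfying (6) *overloads* some relay, meaning that it puts weight more than $h+b$ through it. Fix such a $w$.

**Step 2: One relay.** Lane $(i,\kappa)$ visits node $\sigma_{k,\kappa}(i)$ of layer $k$, where

$$
\sigma_{k,\kappa}=\tau_{k,\kappa}\circ\cdots\circ\tau_{K-2,\kappa}.
$$

The map from the family $\tau$ to the family $\sigma$ is a bijection. Hence the $\sigma_{k,\kappa}$ are independent and uniform, and a given relay receives one independent uniform lane of each color.

In each color, mark exactly $gh/q$ lanes, including all those of nonzero weight. The number $N$ of marked lanes through the relay is $\mathrm{Bin}(q,h/q)$. Thus

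$$
\Pr(N=d)=\frac{h^d}{d!}\Big(1-\frac hq\Big)^{q-d}\prod_{j<d}\Big(1-\frac jq\Big)
\ge\frac34\cdot\frac{h^de^{-h}}{d!}\ge\frac{e^{-I(h,d)}}{4d}.
$$

Here we used $q=2d^2$, the bound $(1-h/q)^{q-d}\ge(1-h/q)^{q-h}\ge e^{-h}$, and $d!\le ed(d/e)^d$.

Given $N=d$, each of the $gh$ marked lanes is equally likely to pass through the relay. By (6), the conditional mean of the relay's weight is at least $(1+\varepsilon)(h+b)$. That weight is at most $dh$. It therefore exceeds $h+b$ with conditional probability at least $\varepsilon(h+b)/(dh)\ge\varepsilon/d$. So the relay is overloaded with probability at least

$$
p=\frac{\varepsilon e^{-I(h,d)}}{4d^2}.
$$

**Step 3: All relays.** For each $(k,\kappa)$, the weights that color $\kappa$ contributes to layer $k$ form a uniformly permuted vector. These vectors are independent, and the relay weights are sums over disjoint sets of their coordinates. The relay weights are therefore negatively associated. By (3), the probability that no relay is overloaded is at most

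$$
(1-p)^{g(K-3)}\le\exp(-3gd^3/\varepsilon).
$$

A union bound over the rounded weightings gives failure probability at most $\exp(-gd^3/\varepsilon)\le e^{-g}$. ∎

### B.2 Proof of Lemma 4.2

The oracle has one trial, which always returns its item.

**Equal sizes.** Use a single mode. A node that fits $k\ge1$ models runs $k$ trials, each returning item $i$ with probability $x_i/k$. All returned items fit, and item $i$ is returned $x_i$ times in expectation.

**General sizes.** Fix a node with memory $\mu$. Give a bundle $B$ of size $s(B)$ the level

$$
j(B)=\left\lfloor\frac{\mu-s(B)}{\varepsilon\mu}\right\rfloor\in\{0,\dots,J\}.
$$

Let $\bar\jmath=\sum_Bx_Bj(B)$. The memory constraint gives

$$
\sum_{m\text{ small}}s_mx_m\le\varepsilon\mu(\bar\jmath+1). \tag{7}
$$

Independently of other nodes, choose mode $j\in\{0,\dots,J\}$ with probability

$$
p_j=(1-2\varepsilon)\sum_{B:j(B)=j}x_B+\frac{2\varepsilon}{J+1}\ \ge\ \varepsilon^2 .
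$$

Then $\mathbb E[j]=(1-2\varepsilon)\bar\jmath+1$, which lies between $(1-2\varepsilon)(\bar\jmath+1)$ and $\bar\jmath+1$.

In mode $j$, one trial returns each level-$j$ bundle $B$ with probability $(1-2\varepsilon)x_B/p_j$. Each of $J|\mathcal M|$ further trials returns each small model $m$ with probability

$$
\frac{(1-\varepsilon)\,j\,x_m}{J|\mathcal M|(\bar\jmath+1)}.
$$

In every trial the probabilities sum to at most one. Load the returned bundle, if there is one. Load all the returned small models if their total size, counted with multiplicity, is at most $j\varepsilon\mu$, and otherwise load none of them. The memory limit holds by the definition of $j(B)$.

Each item $i$ is returned between $(1-3\varepsilon)x_i$ and $x_i$ times in expectation. This proves (S1). Since $p_j\ge\varepsilon^2$, it also proves (S2).

For (S3), only small models need checking. Condition on the mode and on one trial returning a small model, so that $j\ge1$. By (7), the total size of the other returned small models has mean at most $(1-\varepsilon)j\varepsilon\mu$ and variance at most $j\varepsilon^5\mu^2$. Loading fails only if this total exceeds its mean by at least $j\varepsilon^2\mu-\varepsilon^4\mu\ge j\varepsilon^2\mu/2$. By Chebyshev's inequality, this has probability at most $4\varepsilon/j\le4\varepsilon$. ∎

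### B.3 Proof of Lemma 4.3

**Step 1: Feasibility.** The final division ensures $L_{(n,y)}\le1$. Admitted loads never exceed offered loads, so $Q_n\le\widetilde Q_n$. If $n$ is open in epoch $t$, then $Q_n(t+1)\le\widetilde Q_n(t+1)\le b$. If it is closed, it receives no traffic and $Q_n(t+1)\le Q_n(t)$. By induction, the backlog is at most $b$.

**Step 2: Offered loads.** By (4), each trial contributes at most $\theta$ to $X_e$. By (4) and (S2), the mean of $X_e$ given the modes is at most $\Lambda\theta$. For $z\in[0,\theta]$, convexity gives $e^{\lambda z}\le1+(z/\theta)(e^{\lambda\theta}-1)$. Independence of the trials then yields

$$
\mathbb E[e^{\lambda X_e}\mid\text{modes}]\le e^\psi.
$$

Fix an epoch $t$ and a trial. Condition on that epoch's modes and on this trial returning $i$. Let $X'_e$ be the load offered by the other trials in the epoch. The same mean and exponential bounds hold for $X'_e$, and $X_e(t)\le X'_e+\theta$.

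**Step 3: Closed nodes.** For $0\le j<t$, put

$$
S_j=X'_n+X_n(t-1)+\dots+X_n(t-j).
$$

Unrolling the shadow queue shows that $n$ is closed only if $S_j>1+b-\theta+j$ for some $j$. Offered loads are independent across epochs. Hence $M_j=\exp(\lambda S_j-(j+1)\psi)$ is a nonnegative supermartingale with $\mathbb E M_0\le1$.

Since $\psi\le\lambda$, closure implies $\max_jM_j>\exp(\lambda(1+b-\theta)-\psi)$. The maximal inequality for nonnegative supermartingales gives

$$
\Pr(n\text{ is closed})\le e^{\psi-\lambda(1+b-\theta)}.
$$

**Step 4: Accuracy.** Take a route of $f_i$ with type $y$ and entry $n$. If the route is admitted, it keeps at least a fraction $1/(1+X'_{(n,y)})$ of its offered rate, because $\theta\le1$. By Jensen's inequality, this fraction has mean at least $1/(1+\Lambda\theta)$.

Subtract the probabilities that $i$ is not loaded and that one of the route's fewer than $K$ non-entry nodes is closed. The expected admitted fraction is then at least the bracket in (5). We may assume that the bracket is nonnegative. Summing over trials, items and routes, and using (S1) and the fact that (4) has value at least $\mathrm{OPT}$, proves (5). ∎

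### B.4 Proof of Theorem 4.4

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance consists of a biregular bipartite graph $(U,V,E)$ and maps $\pi_{uv}:\Sigma_U\to\Sigma_V$. A labeling $\ell$ satisfies edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges.

**Step 1: Parameters.** Put $\varepsilon_0=\varepsilon/8$ and $z=(1-\varepsilon_0)\beta$. Define

$$
F=(1+z)\ln(1+z)-z,\qquad h^*=\frac{(1+b)z}{F},\qquad h=\lceil h^*\rceil,\qquad d=\lceil(1+z)h^*\rceil.
$$

Then $d\ge h\ge1$, and

$$
\frac{h+b}{d}\le\frac{h^*+1+b}{(1+z)h^*}=\frac{\ln(1+z)}{z}\le\frac1{(1-\varepsilon_0)\rho}. \tag{8}
$$

We next verify (3). Since $1+\varepsilon<\rho\le1+\beta/2$, we have $\varepsilon\le z\le\ln K$. The function $F/(1+z)$ is positive and increasing in $z$, and $(1+b)z\le\ln K$. Hence $d=O_\varepsilon(\ln K)$. Also $F\le z^2$, so $d/h^*\le1+z+1/h^*\le1+2\ln K$.

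The function $I$ decreases in its first argument on $(0,d]$, and its derivative in the second argument is $\ln(d/h)$. Therefore

$$
I(h,d)\le I(h^*,d)\le I\big(h^*,(1+z)h^*\big)+\ln\frac d{h^*}
\le(1-\varepsilon_0)\ln K+\ln(1+2\ln K).
$$

So (3) holds with $\varepsilon_0$ in place of $\varepsilon$ once $K\ge K_0(\varepsilon)$, uniformly in $b$.

With $q=2d^2$, choose a large multiple $g$ of $q$ and a small $\delta>0$ such that

$$
\frac{q^{K-2}}g+qh\sqrt{1/g+\delta}+e^{-g}\le\varepsilon_0\frac{h+b}d. \tag{9}
$$

All these parameters are constants.

**Step 2: The instance.** Layer $K-1$ has a *server* $(i,u)$ with unit memory for each $i\in[g]$ and $u\in U$. Create one block for every tuple

$$
G=(v,u_1,\dots,u_g,\chi,\tau).
$$

Here $v\in V$, each $u_i$ is a neighbor of $v$, $\chi:\Sigma_V\to[q]$ is a coloring, and $\tau$ is a family of permutations as in Section 4.1. There are polynomially many blocks.

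Identify port $i$ of $G$ with server $(i,u_i)$. Entries and relays are private to their block and have no memory. Block links have cost one. All other links, including those to the oracle, are absent. Relays and the oracle have budget one, and a server's budget is the number of blocks containing it. Each entry receives its own type at rate one.

There is a unit-size model $(i,u,\ell)$ for each $i\in[g]$, $u\in U$ and $\ell\in\Sigma_U$. In a block with $u_i=u$, this model answers exactly one type correctly, namely that of the entry of lane $(i,\chi(\pi_{uv}(\ell)))$. It answers no type of any other block. Any server may load any model.

**Step 3: Completeness.** Given a satisfying labeling, load $(i,u,\ell(u))$ at server $(i,u)$. In block $G$, every port then has color $\chi(\ell(v))$. The lanes of this color are disjoint and cover all entries. Sending each entry's traffic along its lane meets every budget and answers every job correctly. Thus $\mathrm{OPT}=1$.

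**Step 4: Traffic off the intended lanes.** Now suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Fix a schedule with backlog at most $b$ and a window of $h$ epochs. Draw a block $G$ uniformly at random. The window's average accuracy is the expected correctly answered flow in $G$, summed over the window and divided by $gh$.

For a color word $\omega\in[q]^{K-2}$, let

$$
e(i,\omega)=\tau_{1,\omega_1}\circ\cdots\circ\tau_{K-2,\omega_{K-2}}(i).
$$

This is the entry reached by walking backward from port $i$ along those colors. Every path from an entry to that port has such a description. For distinct pairs $(i,\omega)\ne(i',\omega')$,

$$
\Pr_\tau\big(e(i,\omega)=e(i',\omega')\big)\le1/g. \tag{10}
$$

Indeed, if $\omega=\omega'$, the two entries differ. Otherwise, let $k$ be the smallest index at which the words differ. Condition on the permutations with larger index. The two nodes reached in layer $k$ are then independent and uniform, and both walks apply the same permutations afterward.

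Fix a port $i$ and an epoch $t$ in the window, and condition on all components of $G$ except $\tau$. This determines the model held by server $(i,u_i)$ in epoch $t$. Either that model answers no type of $G$, or it answers the type at the entry of a determined lane $(i',\kappa)$.

In the latter case, call $(i,t)$ *stray* if this entry equals $e(i,\omega)$ for some $\omega$ with $(i,\omega)\ne(i',(\kappa,\dots,\kappa))$. By (10), this has probability at most $q^{K-2}/g$. Each pair $(i,t)$ accounts for at most one unit of correctly answered flow in $G$. Stray pairs therefore contribute at most $q^{K-2}/g$ to the average accuracy.

If a non-stray pair answers any traffic of $G$ correctly, its model must have the form $(i,u_i,\ell)$. Moreover, that traffic must use lane $(i,\chi(\pi_{u_iv}(\ell)))$.

**Step 5: The colors are balanced.** Set $\ell_{i,t}(u)=\ell$ if server $(i,u)$ holds model $(i,u,\ell)$ in epoch $t$, and use a fixed default label otherwise. In the random block, put

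$$
Z_{i,t}=\pi_{u_iv}(\ell_{i,t}(u_i)).
$$

For $i\ne i'$ and any epochs $t,t'$, we claim that $\Pr(Z_{i,t}=Z_{i',t'})\le\delta$. Label $U$ by $\ell_{i,t}$. Label each $v$ by projecting the $\ell_{i',t'}$-label of a random neighbor. Since $u_i$ and $u_{i'}$ are independent given $v$, the probability in question is the expected fraction of edges satisfied by this labeling. This proves the claim.

Let $N_\kappa$ count the pairs $(i,t)$ with $\chi(Z_{i,t})=\kappa$. Given the $Z_{i,t}$, its mean is $gh/q$, and distinct labels receive independent colors. Its conditional variance is thus at most the number of ordered pairs of indices with equal labels. Hence

$$
\mathbb E(N_\kappa-gh/q)^2\le gh^2+g^2h^2\delta,
\qquad
\mathbb E(N_\kappa-gh/q)^+\le gh\sqrt{1/g+\delta}. \tag{11}
$$

**Step 6: Soundness.** Weight each lane by its correctly answered flow from non-stray pairs, summed over the window. The weights lie in $[0,h]$, and color $\kappa$ has at most $N_\kappa$ nonzero weights.

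Zero out at most $(N_\kappa-gh/q)^+$ lanes of each color to make the weighting spread. By (11), the removed weight contributes at most $qh\sqrt{1/g+\delta}$ to the average accuracy.

Summing (2) over the window shows that each relay carries total load at most $h+b$. The event in Lemma 4.1 covers all spread weightings simultaneously, so it applies even though this weighting depends on $\tau$. Combining the contributions and using (8) and (9), the average accuracy is at most

$$
(1+2\varepsilon_0)\frac{h+b}d+\frac{q^{K-2}}g+qh\sqrt{1/g+\delta}+e^{-g}
\le\frac{1+3\varepsilon_0}{(1-\varepsilon_0)\rho}\le\frac{1+\varepsilon}{\rho}.
$$

∎

### B.5 Proof of Theorem 4.5

Let $\varepsilon_0=1/J$ for an integer $J\ge20$.

**Step 1: General sizes.** Use the $(4\varepsilon_0,\varepsilon_0^{-2})$-sampler, with

$$
\lambda=\frac{\ln(K/\varepsilon_0)}{(1-2\varepsilon_0)(1+b)},\qquad
\theta=\frac{\ln(1+\varepsilon_0^3\lambda)}{\lambda}.
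$$

Then $\psi=\varepsilon_0\lambda$, $\theta\le\varepsilon_0^3$ and $\Lambda\theta\le\varepsilon_0$. Also,

$$
\lambda(1+b-\theta)-\psi\ge\lambda(1+b)(1-2\varepsilon_0)=\ln(K/\varepsilon_0).
$$

The bracket in (5) is therefore at least $1-6\varepsilon_0$. Since $\lambda\ge\beta$, the controller's ratio is at most

$$
\frac1{1-10\varepsilon_0}\cdot\frac\lambda\beta\cdot\frac{\ln(1+\beta)}{\ln(1+\varepsilon_0^3\beta)}\cdot\rho. \tag{12}
$$

For part 1, take $\varepsilon_0=1/20$. Then $\lambda/\beta\le6$ for all $K\ge2$. By concavity, the quotient of logarithms is at most $\varepsilon_0^{-3}$.

For part 2, note that $K\ge e^\beta$. As $\beta\to\infty$, the coefficient of $\rho$ in (12) tends to $1/((1-10\varepsilon_0)(1-2\varepsilon_0))$, uniformly in $b$. Choose $\varepsilon_0$ small and then $\beta_0$ large.

**Step 2: Equal sizes.** By part 2, we may assume $\beta<\beta_0$. Then $b>\ln K/\beta_0-1$, which tends to infinity with $K$. Use the $(0,1)$-sampler, with

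$$
\lambda=\frac{\ln(K/\varepsilon_0)}{b-1},\qquad\theta=\frac{\ln(1+\lambda)}\lambda.
$$

Now $\psi=\lambda$ and $\theta\le1$, so the last term in the bracket of (5) is at most $\varepsilon_0$. The expected accuracy is therefore at least $(1-2\varepsilon_0)\,\theta\,\mathrm{OPT}/(1+\theta)$. Since $\lambda\ge\beta$, the ratio is at most

$$
\frac{1/\theta+1}{1-2\varepsilon_0}\le\frac{(\lambda/\beta)\rho+1}{1-2\varepsilon_0}.
$$

Finally, $\lambda/\beta\to1$ as $K\to\infty$, uniformly over $\beta<\beta_0$. Choosing $\varepsilon_0$ small and then $K_0$ large proves part 3. ∎
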